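# The Polynomial-Time Sample Complexity of Infinite Multiview Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a density is a countable mixture of product densities whose weights have tail $O(k^{-\alpha})$ and whose Lipschitz constants grow as $O(k^\beta)$. It is known that such a density can be estimated at a rate that does not depend on the dimension $d$, but the estimator is computationally intractable. This paper gives a polynomial-time estimator with squared Hellinger risk $n^{-2\alpha/(2\alpha+\beta d+1)+o(1)}$, for every $\alpha,\beta>0$ and all sufficiently large $d$. It also proves a low-degree lower bound with exactly the same exponent. Under the planted XOR conjecture, no polynomial-time estimator has a dimension-independent rate, and the best polynomial-time exponent, in either squared Hellinger or $L^1$ loss, is asymptotic to $2\alpha/(\beta d)$.

## 1 Introduction

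Smoothness alone does not protect a density estimator from the curse of dimensionality, and much recent work seeks structural assumptions that do. One such assumption is the *multiview model*

$$p(x)=\sum_i w_iP_i(x),\qquad P_i(x)=\prod_{j=1}^d p_{i,j}(x_j),\tag{1}$$

where $w$ is a probability vector and each $p_{i,j}$ is an $L_i$-Lipschitz probability density function (pdf). For finite sums, Vandermeulen and Ledent (2021) obtained the $L^1$ rate $\tilde O(n^{-1/3})$ in every dimension.

Vandermeulen (2023) showed that every almost everywhere continuous pdf has a representation (1) with infinitely many terms, and called $(w,L)$ its *non-negative Lipschitz spectrum* (NL-spectrum). When $\sum_{i>k}w_i=O(k^{-\alpha})$ and $L_k=O(k^\beta)$, he obtained the dimension-independent rate $\tilde O(n^{-\alpha/(3\alpha+\beta+1)})$. He also pointed out that his estimators are computationally intractable.

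This paper asks how much of that gain survives in polynomial time. The answer is governed by the exponent

$$\rho=\frac{2\alpha}{2\alpha+\beta d+1}.$$

For all sufficiently large $d$, a single polynomial-time estimator attains squared Hellinger risk $n^{-\rho+o(1)}$ without knowing $\alpha$ or $\beta$. It requires no boundedness, separation or incoherence. Conversely, any better exponent would solve a recovery problem on which all statistics of degree up to a power of $n$ provably fail.

Informally, the first $k$ components are described by about $k^{1+\beta}$ parameters, while a full histogram needs $k^{\beta d}$ bins to resolve them. Efficient estimators pay for $k^{(1+\beta d)/2}$ parameters.

The upper bound rests on a truncation of (1) that has small tensor norm and is exact wherever the density is low. The density is then learned from its highest values downwards, by a sequence of convex likelihood problems.

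In the lower bound, the obstacle is non-negativity. The supports of the components leave a trace in the density, and this trace can be measured very accurately. The proof hides it with additional product components whose sum imitates independent noise in all low moments.

### 1.1 Related Work

Efficient low-rank estimators are known in two dimensions (Jain and Orlitsky, 2020; Chhor et al., 2024). For discrete multiview models of higher order, Tang et al. (2026) give spectral estimators whose analysis assumes a lower bound on the singular values of the probability tensor. These works concern finite rank and do not give computational lower bounds.

For tensors with side length $b$, Barak and Moitra (2016) related the sample size $b^{d/2}$ in tensor completion to random XOR formulas. Foster and Risteski (2019) obtained fast rates and a hardness result for square loss. The relaxation and the Cauchy–Schwarz argument in Lemma 8 adapt those of Barak and Moitra.

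Hardness of product mixtures in growing dimension was studied by Feldman et al. (2008) and Chen and Moitra (2019). Here the dimension is fixed. Theorem 6 is a short adaptation of the familiar parity reductions.

The low-degree framework for estimation is due to Schramm and Wein (2022). Wein (2023) proved a low-degree bound for noiseless tensor decomposition, in which the other components play the role of noise. Lemma 12 achieves a related effect through moment matching by duality, a device familiar from Lepski et al. (1999). The midpoint argument in Lemma 10 is standard in the theory of maximum likelihood (van de Geer, 2000).

## 2 Results

This section states the results, and Section 3 proves them. Appendix A lists the main notation and Appendix B states the external results that are used.

Throughout, $d\ge3$ is fixed and $n$ is large. Constants $c,C>0$ may change between lines. They depend only on $d$ and, where these appear, on $\alpha,\beta,C_0,\eta$. The set of pdfs supported on $[0,1]^d$ is $\mathcal D_d$, and $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. For pdfs,

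$$H^2(f,g)\le\|f-g\|_1\le2H(f,g).$$

An estimator $V_n$ is a pdf computed from i.i.d. samples $X_1,\dots,X_n\sim p$, possibly with randomization. It is *polynomial-time* if $V_n(x)$ can be evaluated in time $n^C$.

**Definition 1** (Vandermeulen, 2023). A pdf has NL-spectrum $(w,L)$ if (1) holds with each $p_{i,j}$ an $L_i$-Lipschitz pdf on $\mathbb R$. For a fixed $C_0\ge16$, the class $\mathfrak V_{\alpha,\beta}$ consists of all $p\in\mathcal D_d$ having an NL-spectrum with $\sum_{i>k}w_i\le C_0k^{-\alpha}$ and $L_k\le C_0k^\beta$ for all $k\geq 1$.

An $L$-Lipschitz pdf with maximum $m$ lies above a triangle of area $m^2/L$, so $m\le\sqrt L$. Marginals of components with positive weight vanish outside $[0,1]$, so these components have $L_i\ge1$.

### 2.1 Polynomial-Time Estimator Results

The first result applies to every NL-spectrum.

**Theorem 2.** Let $\varepsilon_n(w,L)$ be the smallest $\varepsilon\in[1/n,1]$ such that

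$$\sum_{i=1}^\infty\min\left\{w_i,\ \frac{w_i^{3/4}L_i^{d/4}}{\varepsilon^{1/4}\sqrt n}\right\}\le\varepsilon.\tag{2}$$

There is a polynomial-time estimator such that, for every $p\in\mathcal D_d$ and every NL-spectrum $(w,L)$ of $p$,

$$\mathbb E H^2(p,V_n)\le\Psi_n\,\varepsilon_n(w,L),\qquad \Psi_n=e^{C\sqrt{\log n}\,\log\log n}=n^{o(1)}.$$

For example, a finite model with $k$ components and Lipschitz constant $L$ has $\varepsilon_n\le(\sqrt k\,L^{d/2}/n)^{2/5}$. Polynomial spectra give the following rates.

**Theorem 3.** Let $\alpha,\beta>0$ and $\beta d\ge3\max\{1,\alpha\}$.

(a) The estimator of Theorem 2 satisfies
$$\sup_{p\in\mathfrak V_{\alpha,\beta}}\mathbb EH^2(p,V_n)\le n^{-\rho+o(1)}.$$

(b) There is a polynomial-time estimator with
$$\sup_{p\in\mathfrak V_{\alpha,\beta}}\mathbb E\|p-V_n\|_1\le n^{-2\alpha/(\beta d+8\alpha+4)+o(1)}.$$

### 2.2 Computational Lower Bounds

A statistic $g(x;X_1,\dots,X_n)$, $x\in[0,1]^d$, has *degree at most $D$* if it is a finite sum of bounded measurable functions, each depending on $x$ and at most $D$ samples. Histograms and kernel estimators have degree one. Any polynomial of degree $D$ in bin counts or empirical wavelet coefficients has degree at most $D$.

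Write $f^-(x)=\frac12\big(f(x)-f(1-x_1,x_2,\dots,x_d)\big)$ for the odd part of $f$. For a random density $p$, define

$$\operatorname{corr}(g)=\frac{\mathbb E\int g\,p^-}{\sqrt{\mathbb E\int g^2\cdot\mathbb E\int(p^-)^2}}.$$

The expectations are over both $p$ and the sample.

**Theorem 4.** Let $\alpha,\beta,\eta>0$ and $\beta d\ge3$. There is $c>0$ such that, for every large $n$, some random density $p\in\mathfrak V_{\alpha,\beta}$ has both of the following properties.

(a) Every estimator with $\mathbb EH^2(p,V_n)\le n^{-\rho-\eta}$ satisfies $\operatorname{corr}(\operatorname{sign}V_n^-)\ge c$.

(b) Every statistic $g$ of degree at most $n^c$ satisfies $\operatorname{corr}(g)\le n^{-c}$.

Thus improving the exponent in Theorem 3(a) requires recovering a signal with which low-degree statistics have vanishing correlation. The theorem is unconditional. Like other low-degree bounds, it is evidence rather than proof of hardness for all algorithms (see Buhai et al., 2025). A slightly weaker bound for all efficient estimators follows from a standard conjecture.

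**Conjecture 5** (planted $d$-XOR). Fix $\zeta>0$. Consider $b^{d/2-\zeta}$ independent clauses $(v,y)$ with $v$ uniform on $[b]^d$. In the null case, $y$ is an independent uniform sign. In the planted case, $y=\prod_j\sigma_j(v_j)$, flipped with probability $1/4$, for hidden uniformly random $\sigma_j:[b]\to\{\pm1\}$. No randomized polynomial-time algorithm distinguishes the two cases with error tending to zero as $b\to\infty$.

See Feldman et al. (2018) and Bresler and Harbuzova (2026). The usual version, with one assignment on $db$ variables, implies this one: split the variables into $d$ blocks and keep the clauses with one variable in each block.

**Theorem 6.** Assume Conjecture 5 and let $\alpha,\beta,\eta>0$. No polynomial-time estimator satisfies

$$\sup_{p\in\mathfrak V_{\alpha,\beta}}\mathbb EH^2(p,V_n)\le n^{-2\alpha/(2\alpha+\beta d)-\eta}$$

for all large $n$. The same therefore holds for $L^1$ loss.

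Under the conjecture, Theorems 3 and 6 show that the best polynomial-time exponent in either loss is

$$\frac{2\alpha}{\beta d}+O(d^{-2}).$$

In particular, the intractability of the estimator in Vandermeulen (2023) cannot be removed. The exact exponent in $L^1$ loss is not determined here.

## 3 Proofs

Section 3.1 constructs the estimator on a fixed grid. Section 3.2 deduces Theorems 2 and 3, and Section 3.3 proves the lower bounds.

### 3.1 Towards a Proof of Theorem 2

A *grid* divides the cube into $b_1\times\dots\times b_d$ equal cells, where each $b_j$ is a power of two and $B=\prod_jb_j\le n^{3d}$. A bar denotes averaging over cells. For a tuple $a$, put

$$\nu(a)=\max\{\sqrt{a_1\cdots a_d},\,a_1,\dots,a_d\},$$

and write $\nu=\nu(b_1,\dots,b_d)$.

**Proposition 7.** Given a grid and $\varepsilon\in[1/n,1]$, one can compute in polynomial time a histogram $V_n$ such that $\mathbb EH^2(\bar p,V_n)\le\Psi_n\varepsilon$ whenever $p$ has an NL-spectrum with

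$$\sum_ic_i\le\varepsilon,\qquad c_i=\min\left\{w_i,\ \frac{w_i^{3/4}L_i^{d/4}}{\varepsilon^{1/4}\sqrt n},\ \sqrt{\frac{w_i\nu}n}\right\}.\tag{3}$$

The proof uses the orthonormal tensor Haar basis. A univariate *level* is either the constant function, of size $a=1$, or the set of $a$ Haar wavelets supported on dyadic intervals of length $1/a$.

A level $\ell$ in $d$ variables is a product of univariate levels with sizes $a_1,\dots,a_d$. It has $B_\ell=\prod_ja_j$ functions. These have disjoint supports of volume $1/B_\ell$, on which they equal $\pm\sqrt{B_\ell}$. Put $\nu_\ell=\nu(a_1,\dots,a_d)$, and let $g_\ell$ be the array of coefficients of $g$ at level $\ell$. Histograms on the grid are spanned by at most $C\log^dn$ levels.

Let $j$ be the first index with $a_1\cdots a_j\ge\sqrt{B_\ell}$. Group the coordinates into those before $j$, the coordinate $j$, and those after $j$. This identifies $g_\ell$ with a tensor on $\mathcal X\times\mathcal Y\times\mathcal Z$, where each factor has at most $\nu_\ell$ elements.

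Regard such tensors as $(\mathcal X\times\mathcal Y)\times\mathcal Z$ matrices. Let $\mathcal K_\ell$ be the set of $G$ for which there are $\Sigma,\Sigma'$ with

$$\begin{pmatrix}\Sigma&G\\G^\top&\Sigma'\end{pmatrix}\succeq0,\qquad \operatorname{tr}\Sigma\le1,\quad\operatorname{tr}\Sigma'\le1,\qquad \Sigma_{(x,y),(x',y')}=\Sigma_{(x,y'),(x',y)}.$$

This set is compact and convex, and contains every outer product of vectors of norm at most one.

**Lemma 8.** Let $(\zeta_t,x_t,y_t,z_t)$, $t\le m$, be i.i.d., with $|\zeta_t|\le1$ and $\mathbb E[\zeta_t\mid x_t,y_t,z_t]=0$. Suppose that $m\,\mathbb E[\zeta_t^2\mathbf 1\{(x_t,y_t,z_t)=(x,y,z)\}]\le\mu$ for all $(x,y,z)$. Then $T=\sum_t\zeta_te_{x_t}\otimes e_{y_t}\otimes e_{z_t}$ satisfies

$$\mathbb E\sup_{G\in\mathcal K_\ell}\langle T,G\rangle\le C\Lambda\sqrt{\mu\nu_\ell+1},\qquad\Lambda=\log(2B_\ell).$$

**Proof.** Write the block matrix as a Gram matrix and apply Cauchy–Schwarz. This gives

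$$\langle T,G\rangle^2\le\operatorname{tr}(T^\top\Sigma T)=\sum_{t,s}\zeta_t\zeta_s\mathbf 1\{z_t=z_s\}\Sigma_{(x_t,y_t),(x_s,y_s)}.$$

The terms with $t=s$ total at most $\max_{x,y}\sum_t\zeta_t^2\mathbf 1\{(x_t,y_t)=(x,y)\}$. Each of these sums has exponential moment at most $e^{2\mu|\mathcal Z|}$. The maximum therefore has expectation at most $2\mu\nu_\ell+\Lambda$.

By the symmetry imposed on $\Sigma$, the remaining terms total at most the operator norm of

$$W=\sum_{t\ne s}\zeta_t\zeta_s\mathbf 1\{z_t=z_s\}(e_{x_t}\otimes e_{y_s})(e_{x_s}\otimes e_{y_t})^\top.$$

For $I\subseteq[m]$, let $W_I$ retain the terms with $t\in I$ and $s\notin I$. Since $W=4\,\mathbb E_IW_I$ for uniformly random $I$, it suffices to bound $\mathbb E\|W_I\|$ for fixed $I$. Up to a permutation of columns,

$$W_I=\sum_{t\in I}\zeta_t(e_{x_t}e_{y_t}^\top)\otimes S_{z_t}^\top,\qquad S_z=\sum_{s\notin I,\ z_s=z}\zeta_se_{x_s}e_{y_s}^\top.$$

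Given $(S_z)$, the summands are independent and centered, with norm at most $U=\max_z\|S_z\|$. Their variance parameter is at most

$$v=\mu|\mathcal Y|\Big\|\sum_zS_z^\top S_z\Big\|+\mu|\mathcal X|\Big\|\sum_zS_zS_z^\top\Big\|.$$

Applying (B1) to the vertical stack of the $S_z$ gives

$$\mathbb E\Big\|\sum_zS_z^\top S_z\Big\|\le C\Lambda^2\big(\mu\max\{|\mathcal Y|,|\mathcal X||\mathcal Z|\}+1\big).$$

The horizontal stack gives the analogous bound for the other term, so $\mathbb Ev\le C\Lambda^2(\mu\nu_\ell+1)^2$. Applying (B1) to the block-diagonal matrix of the $S_z$ gives $\mathbb EU\le C\Lambda(\sqrt{\mu\nu_\ell}+1)$. A conditional application of (B1) now yields $\mathbb E\|W_I\|\le C\Lambda^2(\mu\nu_\ell+1)$. Jensen's inequality finishes the proof. ∎

Put $\Gamma=e^{\sqrt{\log n}}$ and $r=C'\Gamma\varepsilon\log^dn$, where $C'$ is a sufficiently large constant. For $\theta\ge\varepsilon$, let

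$$\lambda_\ell=\sqrt{\frac{\nu_\ell}{n\theta}}+\frac{\sqrt{B_\ell}}{n\theta}.$$

Let $\mathcal G_\theta$ be the convex set of cellwise constant functions $g\ge0$ with $\int g\le1$ and $g_\ell\in(r/\lambda_\ell)\mathcal K_\ell$ at every level of the grid.

The next lemma finds an element of $\mathcal G_\theta$ that fits under $\bar p$ and nearly agrees with it wherever $\bar p$ is low.

**Lemma 9.** Assume (3). There is $g^*\in\mathcal G_\theta$ with $g^*\le\bar p$ such that, for every union of cells $\Omega$,

$$\int_\Omega(\bar p-g^*)\le\varepsilon+\int_\Omega(\bar p-4\Gamma\theta)_+.$$

**Proof.** Put $\tau=4\Gamma\theta$ and $I=\{i:c_i<w_i\}$. Then $\sum_{i\notin I}w_i\le\varepsilon$.

*Truncation.* Fix $i\in I$, and write $f_j=\bar p_{i,j}$ and $L=L_i$. Split each marginal into layers:

$$f_j=\sum_{h\in2^{\mathbb Z}}f_{j,h},\qquad f_{j,h}=\min\{(f_j-h)_+,h\}.$$

Only layers with $h<\min\{b_j,\sqrt L\}$ can be nonzero, and only those are considered below. For $\mathbf h=(h_1,\dots,h_d)$, put $|\mathbf h|=\prod_jh_j$. Define

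$$g_i=w_i\sum_{|\mathbf h|\le R_i}\ \prod_jf_{j,h_j}(x_j),\qquad R_i=4^d\tau/w_i.$$

Clearly $g_i\le w_i\bar P_i$. Moreover $g_i\ge\min\{w_i\bar P_i,\tau\}$, as two cases show.

- If $w_i\bar P_i(x)\le4^d\tau$, every product of layers that is nonzero at $x$ is included in $g_i$.
- Otherwise, take the largest dyadic $h_j\le f_j(x_j)/2$ for each $j$, so that $w_i|\mathbf h|>\tau$. Halve $h_1$ until $w_i|\mathbf h|\in(\tau,2\tau]$. The resulting term is included, and its value at $x$ is $w_i|\mathbf h|$.

Set $g^*=\sum_{i\in I}g_i$ and $f=\sum_{i\in I}w_i\bar P_i$. Then $\min\{f,\tau\}\le g^*\le f$. Hence $\bar p-g^*\le(\bar p-f)+(\bar p-\tau)_+$, which gives the asserted inequality.

*Membership in $\mathcal G_\theta$.* Let $u$ be the projection of $f_{j,h}$ onto a univariate level of size $a$, and put $y=\min\{h,L/a\}$. The layer oscillates by at most $L/a$ on each dyadic interval of length $1/a$, so $\|u\|_\infty\le y$. For the constant level, this bound follows from $\int f_{j,h}\le\min\{h,1\}$.

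Also $\|u\|_2^2=\int uf_{j,h}\le y$. Thus $\|u\|_2\le\min\{y,y^{1/2}\}\le y^{3/4}$, and

$$\|u\|_2\le h^{1/2}\le h^{1/4}L^{1/8},\qquad a^{1/4}\|u\|_2\le h^{1/4}L^{1/4},\qquad a^{1/2}\|u\|_2\le h^{1/4}L^{1/2}.$$

At level $\ell$, the coefficients of $\prod_jf_{j,h_j}$ form an outer product. Let $N_{\mathbf h}$ be its Euclidean norm. Since $\frac12+\frac{d-1}8\le\frac d4$, the last display gives

$$\sqrt{\nu_\ell}\,N_{\mathbf h}\le|\mathbf h|^{1/4}L^{d/4},\qquad\sqrt{B_\ell}\,N_{\mathbf h}\le|\mathbf h|^{1/4}L^{d/2},\qquad N_{\mathbf h}\le|\mathbf h|^{1/2}.$$

At most $s^d$ tuples have $|\mathbf h|=B2^{-s}$, and $R_i\ge1/n$. Summing over $s$ gives

$$\sum_{|\mathbf h|\le R_i}|\mathbf h|^\kappa\le CR_i^\kappa\log^dn\qquad(\kappa=1/4,\ 1/2).\tag{4}$$

Recall that $c_i\le\min\{w_i,\varepsilon\}$. There are again two cases.

- If $c_i$ is the second entry in (3), then $c_i\le w_i^{3/4}\varepsilon^{1/4}$ gives $L^{d/4}\le\sqrt{n\varepsilon}$. Hence $\lambda_\ell N_{\mathbf h}\le2|\mathbf h|^{1/4}L^{d/4}/\sqrt{n\theta}$.
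- If $c_i$ is the third entry, then $c_i\le\sqrt{w_i\varepsilon}$ gives $\nu\le n\varepsilon$. Since $\sqrt{B_\ell}\le\nu_\ell\le\nu$, it follows that $\lambda_\ell N_{\mathbf h}\le2|\mathbf h|^{1/2}\sqrt{\nu/(n\theta)}$.

In both cases, (4) and $\theta\ge\varepsilon$ yield

$$\lambda_\ell w_i\sum_{|\mathbf h|\le R_i}N_{\mathbf h}\le C\Gamma c_i\log^dn.$$

Summing over $i\in I$ and using the convexity of $\mathcal K_\ell$ proves that $g^*\in\mathcal G_\theta$. ∎

**Lemma 10.** Fix a union of cells $\Omega$, and use $m\le n$ samples. Let $\hat g$ maximize

$$\Phi(g)=\frac1m\sum_{t=1}^m\mathbf 1_\Omega(X_t)\log(g(X_t)+\theta)+\int_\Omega\big(\theta\log(g+\theta)-g\big)$$

over $\mathcal G_\theta$ to within $1/n$. Then, for every $g^*\in\mathcal G_\theta$ with $g^*\le\bar p$,

$$\mathbb E\int_\Omega\big(\sqrt{\hat g+\theta}-\sqrt{\bar p+\theta}\big)^2\le C\frac nm\,r\log^{d+1}n+C\log n\int_\Omega(\bar p-g^*).$$

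**Proof.** Only cell counts matter, so the samples may be taken from $\bar p$. Put

$$u=g^*+\theta,\qquad\psi_g=\mathbf 1_\Omega\log\frac{u+g+\theta}{2u},\qquad s=\frac{u+\hat g+\theta}2.$$

Since $g\le B$ and $\theta\ge1/n$, one has $\psi_g\le C\log n$. Given the sample, draw independent marks $\chi_t\sim\operatorname{Bernoulli}(g^*(X_t)/\bar p(X_t))$.

Concavity gives $\Phi(\frac{g^*+\hat g}2)-\Phi(g^*)\ge-1/n$. Written out, this says

$$\int_\Omega\Big(s-u-u\log\frac su\Big)\le\frac1n+\frac1m\sum_t(1-\chi_t)\psi_{\hat g}(X_t)+\Big[\frac1m\sum_t\chi_t\psi_{\hat g}(X_t)-\int\psi_{\hat g}g^*\Big].$$

By $\log x\le2(\sqrt x-1)$, the integrand on the left is at least

$$(\sqrt s-\sqrt u)^2\ge\tfrac1{16}\big(\sqrt{\hat g+\theta}-\sqrt u\big)^2.$$

The middle term on the right has expectation at most $C\log n\int_\Omega(\bar p-g^*)$.

For the bracket, note that $\psi_g(x)$ is a $1/u(x)$-Lipschitz function of $g(x)\ge0$. By (B2), the bracket has expectation at most

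$$\frac2{m\theta}\,\mathbb E\sup_{g\in\mathcal G_\theta}\sum_t\zeta_tg(X_t),\qquad\zeta_t=\sigma_t\chi_t\mathbf 1_\Omega(X_t)\frac\theta{u(X_t)},$$

where the $\sigma_t$ are independent uniform signs. Here $|\zeta_t|\le1$, and for every measurable set $E$,

$$\mathbb E[\zeta_t^2\mathbf 1_E(X_t)]\le\int_E\frac{g^*\theta^2}{u^2}\le\theta\operatorname{vol}(E).$$

Expand $g$ in the Haar basis and absorb the signs of the wavelets into $\zeta_t$. Lemma 8 applies at level $\ell$ with $\mu=n\theta/B_\ell$. That level therefore contributes at most

$$\frac{C\log n}{m\theta}\cdot\frac r{\lambda_\ell}\sqrt{B_\ell}\sqrt{\frac{n\theta\nu_\ell}{B_\ell}+1}\le C\frac nm\,r\log n.$$

Sum over the levels. The lemma then follows from the triangle inequality and $(\sqrt{\bar p+\theta}-\sqrt u)^2\le\bar p-g^*$. ∎

**Proof of Proposition 7.** Let $\theta_j=\varepsilon\Gamma^j$ for $0\le j\le J$, where $J$ is the first index with $\theta_J\ge B$. Then $J\le C\sqrt{\log n}$. Split the sample into $J+1$ batches of size $\lfloor n/(J+1)\rfloor$.

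Start with $\Omega_J=[0,1]^d$. For $j=J,\dots,0$, compute $\hat g_j$ as in Lemma 10, using $\Omega_j$, $\theta_j$ and a fresh batch. Then set

$$\Omega_{j-1}=\Omega_j\cap\{\hat g_j\le\theta_j\}.$$

Let $\hat g$ equal $\hat g_j$ on $\Omega_j\setminus\Omega_{j-1}$ and zero on $\Omega_{-1}$. Output $V_n=\hat g/\int\hat g$, or the uniform density if $\hat g=0$.

*Risk.* Put $e_j=\int_{\Omega_j}(\sqrt{\hat g_j+\theta_j}-\sqrt{\bar p+\theta_j})^2$ and $e_{J+1}=0$. On $\Omega_{j-1}$,

$$\bar p\le2\big(\sqrt{\hat g_j+\theta_j}-\sqrt{\bar p+\theta_j}\big)^2+4\theta_j.\tag{5}$$

Thus $\int_{\Omega_j}(\bar p-4\Gamma\theta_j)_+\le2e_{j+1}$ for $j<J$. This also holds for $j=J$, because $\bar p\le B$. Lemmas 9 and 10, applied conditionally on the earlier batches, give

$$\mathbb Ee_j\le\Gamma\varepsilon\log^Cn+C\log n\cdot\mathbb Ee_{j+1}.$$

Iterating at most $J+1$ times shows that $\sum_j\mathbb Ee_j\le\Psi_n\varepsilon$.

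Where $\hat g_j>\theta_j$, one has $\sqrt{\hat g_j+\theta_j}+\sqrt{\bar p+\theta_j}\le3(\sqrt{\hat g_j}+\sqrt{\bar p})$. So $\Omega_j\setminus\Omega_{j-1}$ contributes at most $9e_j$ to $H^2(\hat g,\bar p)$. By (5), the set $\Omega_{-1}$ contributes at most $2e_0+4\varepsilon$. Normalization at most doubles $H$. This proves the risk bound, after enlarging the constant in $\Psi_n$.

*Running time.* Each stage maximizes a concave function with polynomially bounded Lipschitz constant. The feasible set is polynomially bounded and is described by linear and semidefinite constraints of polynomial size. A small positive constant $g$, with each $\Sigma,\Sigma'$ a multiple of the identity of trace $1/2$, satisfies all inequalities with inverse-polynomial slack. The ellipsoid method therefore reaches accuracy $1/n$ in polynomial time (Grötschel et al., 1988). ∎

### 3.2 Proofs of the Risk Bounds and Rates

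**Proof of Theorem 2.** First suppose that an $\varepsilon$ satisfying (2) is known. Use a grid with $n^2\le b_j<2n^2$. Condition (2) implies (3).

If the second entry of the $i$th minimum in (2) is the smaller, then $L_i^{d/4}\le\sqrt{n\varepsilon}$, as in Lemma 9. Hence $L_i\le n$, and replacing the marginals one at a time gives $\|P_i-\bar P_i\|_1\le d/n$. The other components have total weight at most $\varepsilon$. Thus $H^2(p,\bar p)\le d/n+2\varepsilon$, and Proposition 7 gives the bound.

To remove the knowledge of $\varepsilon$, run this estimator on half the sample for every dyadic $\varepsilon\in[2/n,1]$. Every such $\varepsilon\ge\min\{2\varepsilon_n(w,L),1\}$ satisfies (2) for the halved sample size. Select among the resulting histograms by applying (B3) to the other half. ∎

**Proof of Theorem 3.** (a) Let $K=\lceil n^{\rho/\alpha}\rceil$. The indices in $[k,2k)$ have total weight at most $Ck^{-\alpha}$. Hölder's inequality and summation over dyadic $k$ give

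$$\sum_{i\le K}w_i^{3/4}L_i^{d/4}\le CK^{(1+\beta d-3\alpha)/4}.$$

Also $\sqrt n\asymp K^{(1+\beta d+2\alpha)/4}$. The left side of (2) is therefore at most $CK^{-\alpha}$ whenever $\varepsilon\ge K^{-\alpha}$. Hence $\varepsilon_n\le Cn^{-\rho}$.

(b) This part uses a standard hyperbolic cross of Haar levels. Put

$$K=\lfloor n^{2/(\beta d+8\alpha+4)}\rfloor,\qquad\nu_0=K^{\beta d/2},\qquad\mathcal L=\{\ell:\nu_\ell\le\nu_0\}.$$

Then $|\mathcal L|\le\log^Cn$. The projection $\Delta_\ell$ onto level $\ell$ is an $L^1$ contraction, and $\|\Delta_\ell P_i\|_1\le\prod_j\min\{1,L_i/a_j\}$. Sum separately over the levels with $B_\ell>\nu_0^2$ and over the remaining levels with $\max_ja_j>\nu_0$. This gives

$$\sum_{\ell\notin\mathcal L}\|\Delta_\ell P_i\|_1\le\Big(\frac{L_i^d}{\nu_0^2}+\frac{L_i}{\nu_0}\Big)\log^Cn.$$

Dyadic summation also gives

$$\sum_{i\le K}w_iL_i^d\le CK^{\beta d-\alpha},\qquad\sum_{i\le K}w_iL_i\le CK^{\max\{\alpha,\beta\}-\alpha}\log n.$$

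Since $\nu_0\ge K^{\max\{\alpha,\beta\}}$, the components $i\le K$ contribute at most $K^{-\alpha}\log^Cn$ to the error of the truncated expansion. The rest contribute at most $(1+|\mathcal L|)C_0K^{-\alpha}$. Therefore

$$\Big\|p-\sum_{\ell\in\mathcal L}\Delta_\ell p\Big\|_1\le K^{-\alpha}\log^Cn.$$

For each $\ell\in\mathcal L$, use the grid $b_j=2a_j$. It has $\nu\le C\nu_0$ and $\Delta_\ell\bar p=\Delta_\ell p$. Moreover,

$$\sum_ic_i\le\sum_{i\le K^2}\sqrt{w_i\nu/n}+\sum_{i>K^2}w_i\le CK\sqrt{\nu_0/n}+C_0K^{-2\alpha}\le CK^{-2\alpha}.$$

Proposition 7 gives a histogram $V^{(\ell)}$ with $\mathbb E\|\Delta_\ell(V^{(\ell)}-p)\|_1\le n^{o(1)}K^{-\alpha}$. Output the normalized positive part of $\sum_{\ell\in\mathcal L}\Delta_\ell V^{(\ell)}$. This last operation at most doubles the $L^1$ error. ∎

### 3.3 Proofs of the Lower Bounds

Both constructions embed a discrete model in the cube. Let $\mathcal A=[b]\times\{\pm1\}$. Assign to $(v,1)$ the $v$th of $b$ equal subintervals of $[0,1/4]$, and to $(v,-1)$ its reflection about $1/2$. Place a symmetric triangle of height $4$ on each interval. The triangles sum to a $32b$-Lipschitz pdf $\varphi$.

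For $f:\mathcal A^d\to\mathbb R$, let $\Xi f(x)$ be $\prod_j\varphi(x_j)$ times the value of $f$ at the symbols of $x$. With $\operatorname{av}$ denoting the uniform average on $\mathcal A^d$,

$$\int\Xi f=\operatorname{av}f,\qquad\int\frac{(\Xi f)^2}{\Xi1}=\operatorname{av}f^2,\qquad\Xi1\le4^d.\tag{6}$$

Let $p_\star$ be the product of $d$ symmetric triangular pdfs on $[1/4,3/4]$. Its marginals are $16$-Lipschitz.

**Lemma 11.** Let $f$ be a non-negative combination of indicators of at most $k$ product subsets of $\mathcal A^d$. Suppose every side contains at least a fraction $s$ of $\mathcal A$. If $32b/s\le k^\beta$ and $\operatorname{av}f\le(2k)^{-\alpha}$, then

$$(1-\operatorname{av}f)p_\star+\Xi f\in\mathfrak V_{\alpha,\beta}.$$

**Proof.** After normalization, each product set gives a product pdf with $(32b/s)$-Lipschitz marginals. Put these at indices in $(k,2k]$ and put $p_\star$ at index one. Give all other indices weight zero. ∎

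For $\sigma_1,\dots,\sigma_d:[b]\to\{\pm1\}$, define $\chi_\sigma$ on $\mathcal A^d$ by

$$\chi_\sigma(v,e)=\prod_j\sigma_j(v_j)e_j.$$

Fixing the signs $\sigma_j(v_j)e_j$ shows that $1+\chi_\sigma$ is twice the indicator of a disjoint union of $2^{d-1}$ product sets. Each side of these sets contains exactly one of $(v,\pm1)$ for every $v$.

**Proof of Theorem 6.** Suppose such an estimator exists. Let $k=\lceil(64b)^{1/\beta}\rceil$ and $\delta=(2k)^{-\alpha}\asymp b^{-\alpha/\beta}$. For large $b$, Lemma 11 places both

$$p_0=(1-\delta)p_\star+\delta\,\Xi1\qquad\text{and}\qquad p_\sigma=(1-\delta)p_\star+\delta\,\Xi(1+\chi_\sigma/2)$$

in $\mathfrak V_{\alpha,\beta}$.

Generate $n=\lfloor b^{d/2-\zeta}/(2\delta)\rfloor$ samples as follows. With probability $1-\delta$, sample from $p_\star$. Otherwise take a new clause $(v,y)$, choose $e$ uniformly subject to $\prod_je_j=y$, and sample from the triangles at $(v,e)$. The clauses run out with probability $o(1)$. Apart from this event, the procedure simulates i.i.d. samples from $p_0$ in the null case and from $p_\sigma$ in the planted case.

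Draw $x\sim\Xi1$, and answer "planted" if $|V_n(x)-p_0(x)|>p_0(x)/4$. Since $p_\sigma(x)=(1\pm\frac12)p_0(x)$, a wrong answer forces

$$\big(\sqrt{V_n(x)}-\sqrt{p(x)}\big)^2\ge c\,\delta\,\Xi1(x),$$

where $p$ is the true density. The error probability is therefore at most $C\,\mathbb EH^2(p,V_n)/\delta+o(1)$. Because $n\asymp b^{d/2+\alpha/\beta-\zeta}$, this tends to zero if $\zeta$ is small enough relative to $\eta$. That contradicts Conjecture 5. ∎

This construction uses only a bounded number of components. Theorem 4 instead places many independent parities on hidden boxes.

For an integer $q\ge2$, put $K=q^d$. Let $\operatorname{Box}(t)$ be the law of a product subset of $[q^2]^d$ in which each side contains each element independently with probability $t/q$. The next lemma supplies the components that hide the boxes.

**Lemma 12.** Let $M$ be large and $D=\lfloor M^{1/(4d)}\rfloor$. There are non-negative measures $\omega_\pm$ on $[1/M,1]$, each of mass at most $M$, with the following property. Let $A_\pm$ be the sum of the indicators of a Poisson process of boxes with intensity

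$$KM\int\operatorname{Box}(t)\,\omega_\pm(dt).$$

Let $\xi=(\xi_z)_{z\in[q^2]^d}$ have i.i.d. $\operatorname{Poisson}(M)$ entries, independent of $A_-$. Then $A_+$ and $A_-+\xi$ have the same joint moments up to order $2D$.

**Proof.** Let $h$ be a polynomial of degree at most $N=2dD$. Since $4N^2\le M$, (B4) gives $\sup_{[0,1]}|h|\le2\sup_{[1/M,1]}|h|$. Applying (B4) another $d$ times bounds the coefficient of $t^d$ in $h$, in absolute value, by

$$2(2N^2)^d\sup_{[1/M,1]}|h|\le M\sup_{[1/M,1]}|h|.$$

The Hahn–Banach and Riesz representation theorems give a signed measure $\omega=\omega_+-\omega_-$ on $[1/M,1]$, of total variation at most $M$, such that

$$\int t^v\,d\omega=\mathbf 1\{v=d\}\qquad(0\le v\le N).$$

Take $z_1,\dots,z_s\in[q^2]^d$ with $s\le2D$. Let $v$ be the sum, over the $d$ coordinates, of the number of distinct values these points take. By (B5), the joint cumulants of $A_+$ and of $A_-$ at these points differ by

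$$KMq^{-v}\int t^v\,d\omega=M\,\mathbf 1\{z_1=\dots=z_s\}.$$

This is the corresponding cumulant of $\xi$. Equal cumulants up to order $2D$ give equal moments. ∎

**Proof of Theorem 4.**

*Parameters.* Set

$$q=\lceil n^{\rho/(\alpha d)}\rceil,\qquad K=q^d,\qquad b'=\lceil q^{\beta d-3}\rceil,\qquad b=q^2b',\qquad\Theta=K^2(b')^{d/2}.$$

Then

$$K^{-\alpha}\asymp n^{-\rho},\qquad bq\le2K^\beta,\qquad n\le K^{\alpha+(1+\beta d)/2}\le K^\alpha\Theta.\tag{7}$$

Let $C_1=4+\alpha(3+2/\beta)$, $M=\lceil n^\zeta\rceil$ and $\delta=K^{-\alpha}M^{-C_1}$. Choose the constant $\zeta>0$ so small that $q\ge8M^2$ and $n^{-\rho-\eta}\le\delta M^{-3}$ for large $n$. Take $D$ from Lemma 12. Identify $[b]$ with $[q^2]\times[b']$, so that functions on $[q^2]^d$ are also functions on $\mathcal A^d$.

*The random density.* Draw a $\operatorname{Poisson}(K)$ number of independent pairs $(R,\phi)$. In each pair, $R\sim\operatorname{Box}(1)$ and $\phi=\mathbf 1_R\chi_\sigma$ for an independent uniformly random $\sigma$. Summing over the pairs, and taking $A_\pm,\xi$ independent of them, put

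$$F=\sum\phi,\qquad A=\sum\mathbf 1_R+A_+,\qquad A'=\sum\mathbf 1_R+A_-+\xi.$$

Note that $|F|\le\min\{A,A'\}$ and $\operatorname{av}F=0$. Define

$$p_{A,F}=\big(1-\delta\operatorname{av}(1+A)\big)p_\star+\delta\,\Xi(1+A+F).$$

This function is affine in $(A,F)$ and has integral one.

Let $\mathcal E$ be the event that

- $\|A\|_\infty\le4M^2$,
- $A$ is a sum of at most $4KM^2$ boxes, and
- every side of these boxes has at least $q/(2M)$ elements.

Let $\mathcal E'=\{\|A'\|_\infty\le4M^2\}$. Each entry of $A$ or $A'$ is Poisson with mean at most $1+M+M^2$. The number of boxes in $A$ is Poisson with mean at most $K+KM^2$. Given $t$, the size of each side is binomial with mean at least $q/M\ge8M$. Chernoff bounds therefore show that $\mathcal E$ and $\mathcal E'$ each fail with probability at most $n^Ce^{-M}$.

Let $p$ be $p_{A,F}$ conditioned on $\mathcal E$. On this event, apply Lemma 11 to

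$$f=\delta\Big(1+A_++\sum\mathbf 1_R(1+\chi_\sigma)\Big),\qquad s=\frac1{4Mq},\qquad k=\lceil KM^{3+2/\beta}\rceil.$$

There are at most $1+2^{d+1}KM^2\le k$ product sets. Also $32b/s\le256MK^\beta\le k^\beta$ and $\operatorname{av}f\le5M^2\delta\le(2k)^{-\alpha}$. Hence $p\in\mathfrak V_{\alpha,\beta}$.

*Part (a).* Reflection in the first coordinate flips $e_1$, so $p^-=\delta\,\Xi F$. Before conditioning, each value of $F$ is a sum of $\operatorname{Poisson}(1)$ many independent uniform signs. It has second moment one, and it has absolute value one with probability at least $1/e$. After conditioning, (6) therefore gives

$$\mathbb E\int|p^-|\ge\delta/3,\qquad\delta^2/9\le\mathbb E\int(p^-)^2\le C\delta^2.\tag{8}$$

Let $\Omega$ be the support of $\Xi1$. It is symmetric under the reflection, and $\int_\Omega p\le5M^2\delta$. Write $H=H(p,V_n)$. The inequality $\operatorname{sign}(x)y\ge|y|-2|x-y|$ and Cauchy–Schwarz give

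$$\int\operatorname{sign}(V_n^-)p^-\ge\int|p^-|-2\int_\Omega|V_n-p|\ge\int|p^-|-2H\big(2\sqrt{5M^2\delta}+H\big).$$

Since $\mathbb EH^2\le\delta M^{-3}$, the last term has expectation $o(\delta)$. Part (a) now follows from (8).

*Part (b), step 1: replacing $A$ by $A'$.* Let $g$ have degree at most $D$. For arbitrary $(A,F)$ with $\operatorname{av}F=0$, define

$$Q(A,F)=\iint g^2\,dp_{A,F}^{\otimes n}\,dx,\qquad G(A,F;f)=\iint g\cdot\Xi f(x)\,dp_{A,F}^{\otimes n}\,dx,$$

where signed measures are allowed. Because $\int p_{A,F}=1$, these are polynomials in $(A,F)$ of degrees at most $2D$ and $D$. From here on, expectations are unconditioned unless stated otherwise.

Normalize $g$ so that $\mathbb E[Q(A,F)\mid\mathcal E]=1$. By (8), it suffices to prove

$$\mathbb E[G(A,F;F)\mid\mathcal E]\le C/M.\tag{9}$$

First, rare events can be ignored. Choose an outcome in $\mathcal E$ with $Q\le1$, and call its density $p_0$. The Hoeffding decomposition of $g$ under $p_0$ has at most $(n+1)^D$ terms. Each involves at most $D$ samples and has norm at most one in $L^2(dx\times p_0^{\otimes n})$.

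Put $Y=1+\|A\|_\infty+\|F\|_\infty$. Since $|p_{A,F}|\le4Yp_0$, expanding $g$ into these terms gives

$$|Q(A,F)|\le n^{CD}Y^{2D},\qquad|G(A,F;f)|\le n^{CD}Y^D\|f\|_\infty.$$

The random quantities $\|A\|_\infty$ and $\|A'\|_\infty$ are bounded by Poisson variables with mean at most $n^C$. So any quantity bounded by $n^{CD}(1+\|A\|_\infty+\|A'\|_\infty)^{CD}$ has second moment at most $n^{CD}$. By Cauchy–Schwarz, restricting it to $\mathcal E$ or $\mathcal E'$, or conditioning on either event, changes its expectation by at most

$$n^{CD}e^{-M/2}=O(1/n).\tag{10}$$

By Lemma 12, replacing $A$ by $A'$ does not change the unconditioned expectations of $Q$ and $G$. Together with (10), this gives

$$\mathbb E[Q(A',F)\mathbf 1_{\mathcal E'}]\le2,\qquad\mathbb E[G(A,F;F)\mid\mathcal E]=\mathbb EG(A',F;F)+O(1/n).\tag{11}$$

*Step 2: isolating one box.* The function $G$ is linear in its last argument. The Mecke formula (B5) therefore gives

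$$\mathbb EG(A',F;F)=K\,\mathbb EG(A'+\mathbf 1_R,F+\phi;\phi),$$

where $(R,\phi)$ is a new independent pair.

For $J\subseteq[q^2]^d$, put $\pi_J=\prod_{z\in J}(\xi_z/M-1)$. These variables are orthogonal, with $\mathbb E\pi_J^2=M^{-|J|}$. For every polynomial $h$ of degree at most $D$ and every fixed $R$,

$$\mathbb Eh(\xi+\mathbf 1_R)=\mathbb E\Big[h(\xi)\prod_{z\in R}\frac{\xi_z}M\Big]=\sum_{J\subseteq R,\ |J|\le D}\mathbb E[h(\xi)\pi_J].$$

Terms with $|J|>D$ vanish, since every monomial of $h$ misses some $z\in J$. Apply this identity to $G$, and then use (10):

$$\mathbb EG(A',F;F)=K\,\mathbb E\Big[\mathbf 1_{\mathcal E'}\sum_{J\subseteq R,\ |J|\le D}\pi_J\,G(A',F+\phi;\phi)\Big]+O(1/n).\tag{12}$$

On $\mathcal E'$, the function $p'=p_{A',F}$ is a pdf with $p'\ge\delta\,\Xi1$. Expanding $(p'+\delta\,\Xi\phi)^{\otimes n}$ gives

$$G(A',F+\phi;\phi)=\sum_{S\subseteq[n],\ |S|\le D}\iint g\cdot\Xi\phi(x)\prod_{t\in S}\frac{\delta\,\Xi\phi(X_t)}{p'(X_t)}\,dp'^{\otimes n}\,dx.$$

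Larger sets $S$ contribute zero, since $g$ has degree at most $D$ and $\int\Xi\phi=0$.

Substitute this into (12) and average over $(R,\phi)$. The resulting multipliers of $g$, one for each $S$, are orthogonal in $L^2(dx\times p'^{\otimes n})$. By (6), a multiplier with $|S|=s$ has squared norm at most $4^d\delta^s$ times the uniform average of

$$\Big(\sum_{|J|\le D}\pi_J\,\mathbb E_{R,\phi}\big[\mathbf 1\{J\subseteq R\}\,\phi^{\otimes(s+1)}\big]\Big)^2.$$

This bound no longer involves $p'$, so its expectation can be computed from the orthogonality of the $\pi_J$. Let $(R',\phi')$ be an independent copy of $(R,\phi)$. Cauchy–Schwarz and (11) give

$$|\mathbb EG(A',F;F)|\le CK\sqrt Z+O(1/n),$$

where

$$Z=\sum_{s,j=0}^D(n\delta)^sM^{-j}\,\mathbb E\left[\binom{|R\cap R'|}j\big(\operatorname{av}(\phi\phi')\big)^{s+1}\right].$$

*Step 3: bounding the overlaps.* Write $|R\cap R'|=\prod_{i=1}^dN_i$, where the $N_i\sim\operatorname{Binomial}(q^2,q^{-2})$ are independent. Their factorial moments are at most one, so $\mathbb EN_i^m\le m^m$.

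Given $R$ and $R'$, the variable $\operatorname{av}(\phi\phi')$ is $b^{-d}$ times a product of $d$ independent sums. The $i$th sum consists of $N_ib'$ independent uniform signs. Its odd conditional moments vanish. For even $m$, Khintchine's inequality bounds its $m$th conditional moment by

$$\big(m^d|R\cap R'|\big)^{m/2}\,\Theta^{-m}.$$

Hence only odd $s$ contribute to $Z$, and the $(s,j)$ term is at most

$$(n\delta)^s\Big(\frac{(2D)^d}M\Big)^j\Big(\frac{(2D)^d}\Theta\Big)^{s+1}.$$

Now $(2D)^d\le M/2$, and (7) gives $n\delta/\Theta\le M^{-C_1}$. Summing the geometric series and using $K^2\le\Theta$ yields

$$K^2Z\le4M^{2-C_1}\le4M^{-2}.$$

This proves (9). Both $D$ and $M$ are at least fixed positive powers of $n$, so part (b) follows. ∎

## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $[b]$ | $\{1,\dots,b\}$ |
| $\mathfrak V_{\alpha,\beta}$ | the class in Definition 1 |
| $\rho$ | $2\alpha/(2\alpha+\beta d+1)$ |
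| $H$ | Hellinger distance |
| $\bar p$ | cell averages of $p$ |
| $g_\ell$, $B_\ell$ | Haar coefficients at level $\ell$, and their number |
| $\mathcal K_\ell$ | semidefinite relaxation of the unit outer products |
| $f^-$ | odd part of $f$ in the first coordinate |
| $\Xi$, $\operatorname{av}$ | embedding and uniform average of functions on $\mathcal A^d$ |

## Appendix B. External Results

**(B1) Matrix moment bound** (Tropp, 2016). Let $Y_t$ be independent centered $m_1\times m_2$ random matrices with $\|Y_t\|\le U$. Let $v=\max\{\|\sum_t\mathbb EY_tY_t^\top\|,\|\sum_t\mathbb EY_t^\top Y_t\|\}$ be their variance parameter. Then

$$\Big(\mathbb E\Big\|\sum_tY_t\Big\|^2\Big)^{1/2}\le C\log(m_1+m_2)(\sqrt v+U).$$

**(B2) Symmetrization and contraction** (Ledoux and Talagrand, 1991). For i.i.d. $Y_t$, independent uniform signs $\sigma_t$, and a uniformly bounded class of functions $f$,

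$$\mathbb E\sup_f\sum_t\big(f(Y_t)-\mathbb Ef(Y_t)\big)\le2\,\mathbb E\sup_f\sum_t\sigma_tf(Y_t).$$

If each $\psi_t$ is $a_t$-Lipschitz and $S\subset\mathbb R^m$ is bounded, then

$$\mathbb E\sup_{s\in S}\sum_t\sigma_t\psi_t(s_t)\le\mathbb E\sup_{s\in S}\sum_t\sigma_ta_ts_t.$$

**(B3) Selection** (Birgé, 2006). Given pdfs $q_1,\dots,q_N$ and $m$ i.i.d. samples from any pdf $p$, explicit pairwise tests select $\hat q$ with

$$\mathbb EH^2(p,\hat q)\le C\Big(\min_iH^2(p,q_i)+\frac{\log(2N)}m\Big).$$

For histograms, these tests can be evaluated in time polynomial in $m$, $N$ and the number of cells.

**(B4) Markov's polynomial inequality.** A polynomial $h$ of degree at most $N$ satisfies $\sup_{[0,1]}|h'|\le2N^2\sup_{[0,1]}|h|$.

**(B5) Poisson processes** (Last and Penrose, 2017). Let $\Pi$ be a Poisson process with finite intensity measure $\mu$. For bounded $f_1,\dots,f_s$, the joint cumulant of the sums $\sum_{x\in\Pi}f_i(x)$ is $\int f_1\cdots f_s\,d\mu$. For integrable $h$, the Mecke formula states that

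$$\mathbb E\sum_{x\in\Pi}h(x,\Pi)=\int\mathbb Eh(x,\Pi+\delta_x)\,\mu(dx).$$
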